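# Limits to Confidence in Projected Causal Effects under Unequal Error Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for total causal effects under an unknown graph are available for Gaussian linear models with equal error variances. When the variances differ, a natural target is the effect in the equal-variance model that is closest in Kullback–Leibler divergence. We determine how this projected effect deteriorates with the number $d$ of variables, for models whose nonzero coefficients exceed a fixed, sufficiently small bound in absolute value. Let $\varepsilon$ bound the logarithm of the ratio of any two error variances. The projection retains the causal ordering when $\varepsilon$ is a small multiple of $d^{-1/2}$, and an example shows that this order is optimal. We then consider sparse, well-conditioned models with $\varepsilon$ below a small constant, in which $O(\log d)$ observations suffice for inference on the true effect. Once $\varepsilon$ exceeds a large multiple of $d^{-1/2}$, order $\sqrt d$ observations are necessary and sufficient for a uniformly valid confidence set for the projected effect to be short when the variances are in fact equal. For the set to be short whenever the projected effect beats its competitors by a constant margin of fit, the required sample size is $d^2\varepsilon^2$ up to logarithmic factors, provided $\varepsilon$ exceeds a large multiple of $\sqrt{\log d/d}$. Both lower bounds hold even if the true graph is known.

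## 1 Introduction

Observational data reveal causal directions only under assumptions, and such assumptions rarely hold exactly. A prominent example is the linear structural equation model with homoscedastic errors, whose graph is identifiable (Peters and Bühlmann, 2014). For this model, Strieder et al. (2021) constructed confidence sets for a total causal effect that account for the unknown graph.

In their data examples, some of these sets are empty because the model does not fit. The authors point out that one could instead target the effect in the homoscedastic model that is closest to the data-generating distribution in Kullback–Leibler (KL) divergence. We call this the *projected effect*. With two variables it is the parameter targeted by their method `LRT1`, which performs best on their real data. They anticipate difficulties in extending that method to larger systems, because its null distribution is hard to compute. This leaves open whether any method can offer the same protection in higher dimensions at a modest statistical cost.

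Later likelihood methods handle any dimension, with coverage guarantees that assume a correct model (Strieder and Drton, 2023, 2024). Hult and Zachariah (2021) give asymptotic intervals based on a least squares graph in fixed dimension. Zhao (2026) proves lower bounds for confidence intervals for the true effect, where the difficulty is caused by weak edges. The projection itself has been studied as the minimum-trace graph (Aragam et al., 2019), and its sensitivity to the scales of the variables is well known (Reisach et al., 2021). The closest quantitative result that we know is due to Loh and Bühlmann (2014). They show that the least squares score retains the true graph if the ratio of the error variances is below $1+\xi/d$, where $d$ is the number of variables and $\xi$ is the gap of the correctly weighted score. For a constant gap, this tolerates departures of order $1/d$.

In this article we show that the cost of targeting the projection grows polynomially with $d$. We assume throughout that nonzero coefficients are bounded away from zero, and our examples require this bound to be small. Let $\varepsilon$ bound the log ratios of the error variances. Section 3 shows that the projection tolerates $\varepsilon$ of order $d^{-1/2}$ and no more. Sections 4 and 5 treat sparse, well-conditioned Gaussian models with $\varepsilon$ below a small constant, where the true effect can be inferred from $O(\log d)$ observations. Above the threshold $d^{-1/2}$, short and valid confidence sets for the projected effect require order $\sqrt d$ observations even when the data are exactly homoscedastic. If they are to be short whenever the projection has a constant gap, the requirement for fixed $\varepsilon>0$ is $d^2$ up to logarithmic factors, although the models have only $O(d)$ parameters. The latter rate is attained, up to these factors, by a confidence set that is never empty and has finite-sample coverage for every centered nondegenerate Gaussian distribution.

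## 2 Background

This section introduces the models, the projected effect, and the two sample sizes that we study.

### 2.1 Structural Equation Models

We observe $n$ independent copies of $X\sim \mathrm N(0,\Sigma)$ in $\mathbb R^d$, where $d\ge2$. In a *linear structural equation model* (LSEM),
$$X=BX+e,\qquad e\sim \mathrm N(0,\operatorname{diag}(\omega_1,\dots,\omega_d)),$$
and the support of $B$ is a directed acyclic graph. We fix two indices $i\ne j$. The total effect of $X_i$ on $X_j$ is $\mathcal C(i\to j)=(I-B)^{-1}_{ji}$. An ordering of the variables is *causal* if every variable comes after its parents.

We call an LSEM *$\beta$-strong* if all nonzero entries of $B$ have absolute value at least $\beta$. We call it *$\varepsilon$-homoscedastic* if $\max_k\omega_k\le \exp(\varepsilon)\min_k\omega_k$.

The following bound underlies the algorithms of Ghoshal and Honorio (2018) and Chen et al. (2019). Let $S$ be a set that contains the parents of all its members, and suppose that $k\notin S$ has a parent outside $S$. Then, in a $\beta$-strong LSEM,
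$$\operatorname{Var}(X_k\mid X_S)=\sum_{l\notin S}\{(I-B)^{-1}_{kl}\}^2\omega_l\ \ge\ (1+\beta^2)\min_l\omega_l. \tag{1}$$
Indeed, let $l$ be the last parent of $k$ outside $S$ in a causal ordering. The edge $l\to k$ is the only directed path from $l$ to $k$, so the terms indexed by $k$ and $l$ give the bound.

### 2.2 Projected Causal Effect

Let $\Sigma$ be any positive definite matrix. For an ordering $\pi$, let $v_k^\pi$ be the conditional variance of $X_k$ given its predecessors. Among the homoscedastic LSEMs compatible with $\pi$, the minimizer of $\mathrm{KL}(\mathrm N(0,\Sigma)\,\|\,\cdot)$ regresses each variable on its predecessors and has error variance $d^{-1}\sum_kv_k^\pi$. We denote its total effect by $\mathcal C_\pi$. This effect is zero if $j$ precedes $i$. Otherwise it is the coefficient of $X_i$ in the regression of $X_j$ on $X_i$ and the predecessors of $i$.

Put $\varphi(x)=x-1-\log x\ge0$. The minimal divergence equals $\frac d2\log(1+T_\pi/d)$, where
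$$T_\pi=\frac{\sum_kv_k^\pi}{(\det\Sigma)^{1/d}}-d=\sum_{k=1}^d\varphi\Big(\frac{v_k^\pi}{(\det\Sigma)^{1/d}}\Big). \tag{2}$$
The second equality holds because $\prod_kv^\pi_k=\det\Sigma$, a fact used in a similar way by van de Geer and Bühlmann (2013).

An ordering is *optimal* if it attains $T_*=\min_\pi T_\pi$. The *projected effect* is $\mathcal C^*=\mathcal C_\pi$ for an optimal $\pi$, and its *gap* is
$$\gamma(\Sigma)=\min\{T_\pi-T_*:\mathcal C_\pi\neq\mathcal C^*\},\qquad \min\emptyset=\infty.$$
If optimal orderings disagree about the effect, we regard each of their values as a projected effect, and the gap is zero. For $d=2$ and $\Sigma_{11}\ne\Sigma_{22}$, the projected effect of $X_1$ on $X_2$ is $(\Sigma_{12}/\Sigma_{11})\mathbf 1\{\Sigma_{11}<\Sigma_{22}\}$, which is the target of `LRT1`.

### 2.3 Honest Confidence Sets

Fix $\alpha\in(0,1/3)$, $\beta\in(0,1]$, $q\ge2$ and $M\ge2$. Let $\mathcal S(\varepsilon)$ be the set of covariance matrices with eigenvalues in $[1/M,M]$ that come from $\beta$-strong, $\varepsilon$-homoscedastic LSEMs with at most $q$ parents per variable. Its *separated* members form the class
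$$\mathcal S_{\rm sep}(\varepsilon)=\{\Sigma\in\mathcal S(\varepsilon):\gamma(\Sigma)\ge\beta^4/20\}.$$
By Theorem 1 below, every homoscedastic member is separated. Separation thus asks only for a margin that is automatic when the model is correct.

A confidence set is *honest* on a class if, at every $\Sigma$ in the class, it contains each projected effect with probability at least $1-\alpha$. It is *short* on a class if, at every $\Sigma$ in the class, its diameter is less than $\beta$ with probability at least $1-\alpha$. Shortness is a weak demand, which just allows one to tell the effect of a single edge from zero.

Let $n_{\rm hom}$ be the smallest sample size for which some confidence set is honest on $\mathcal S(\varepsilon)$ and short on $\mathcal S(0)$. Define $n_{\rm sep}\ge n_{\rm hom}$ in the same way, with shortness required on $\mathcal S_{\rm sep}(\varepsilon)$. Table 1 summarizes our bounds. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\alpha,\beta,q,M)$ and may change between occurrences.

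**Table 1:** Required sample sizes, for $\beta$ below an absolute constant and $d$ large.

| Heteroscedasticity | Bounds | Theorems |
|---|---|---|
| $\varepsilon\le c/\sqrt d$ | $n_{\rm hom}\le n_{\rm sep}\le C\log d$ | 1 and 5 |
| $C/\sqrt d\le\varepsilon\le c$ | $c\sqrt d\le n_{\rm hom}\le C\sqrt d$ | 3 and 5 |
| $C\sqrt{\log d/d}\le\varepsilon\le c$ | $c\,d^2\varepsilon^2/\log d\le n_{\rm sep}\le C\,d^2\varepsilon^2\log d$ | 4 and 6 |

## 3 Stability of the Projection

This section determines how much heteroscedasticity the projection tolerates. It also develops the family of examples behind all our lower bounds.

### 3.1 Small Departures from Homoscedasticity

The function $\varphi$ vanishes to second order at one. Heteroscedasticity therefore raises the score of a causal ordering by only $O(d\varepsilon^2)$.

**Theorem 1.** *Let $\beta\le1$, and let $\Sigma$ come from a $\beta$-strong, $\varepsilon$-homoscedastic LSEM with $\varepsilon\le\beta^2/(3\sqrt d)$. Then the optimal orderings are exactly the causal orderings, $\mathcal C^*=\mathcal C(i\to j)$, and $\gamma(\Sigma)\ge\beta^4/20$.*

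*Remark.* No sparsity or eigenvalue condition is needed here.

*Proof.* Write $a_k=\log\omega_k$, let $\bar a$ be the mean of the $a_k$, and put $\lambda=\log(1+\beta^2)\ge\beta^2\log2$. The next two displays hold for every $\varepsilon\le\lambda$.

A causal ordering has $v_k^\pi=\omega_k$ and $\mathcal C_\pi=\mathcal C(i\to j)$. By Hoeffding's lemma,
$$T_\pi=\sum_k\exp(a_k-\bar a)-d\le d\{\exp(\varepsilon^2/8)-1\}\le d\varepsilon^2/7. \tag{3}$$
In any other ordering, consider the first variable that precedes one of its parents. By (1), its conditional variance is at least $\exp(\lambda-\varepsilon)(\det\Sigma)^{1/d}$. Hence (2) gives
$$T_\pi\ge(\lambda-\varepsilon)^2/2. \tag{4}$$
Under our assumption, $\varepsilon\le\lambda/(2\sqrt d)$. The bound in (4) then exceeds that in (3) by at least $\lambda^2/6\ge\beta^4/20$. $\square$

### 3.2 Nearly Reversible Chains

A stationary Gaussian autoregression whose coefficient matrices are multiples of rotations can be homoscedastic in both time directions. A finite chain violates this symmetry only at its ends, so reversing it raises the score by a constant. We will arrange for many small perturbations along the chain to repay this constant.

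Put $b=4\beta$ and $\sigma^2=1-b^2$. We assume that $\beta\le\beta_0$ for a sufficiently small absolute constant $\beta_0$. In the rest of Section 3, the constants in $O(\cdot)$ are absolute.

Let $m=\lfloor(d-4)/10\rfloor$ and $L=5m+1$. We group $2(L+1)$ of the variables into *layers* $Z_0,\dots,Z_L\in\mathbb R^2$. The remaining variables are isolated, have variance $\sigma^2$, and play no role. Let
$$Z_0\sim\mathrm N(0,\sigma^2I),\qquad Z_t=A_tZ_{t-1}+e_t,\qquad e_t\sim \mathrm N(0,\sigma^2D_t),$$
with independent errors and diagonal matrices $D_t$. Write $\Gamma_t=\operatorname{Var}(Z_t)$ and $D_0=I$.

The coefficient matrices involve rotations $U_t$. In the first step, $U_1$ is the rotation by $45^\circ$, $A_1=(b/\sigma)U_1$ and $D_1=I$, so that $\Gamma_1=I$. For $t\ge2$, we choose a positive definite matrix $V_{t-1}$ and set
$$A_t=D_t^{1/2}U_t\big(V_{t-1}^{-1}-\sigma^2\Gamma_{t-1}^{-1}\big)^{1/2}.$$
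The conditional precision matrix of $Z_{t-1}$ given $Z_t$ is $\Gamma_{t-1}^{-1}+\sigma^{-2}A_t^TD_t^{-1}A_t$. Therefore
$$\operatorname{Var}(Z_{t-1}\mid Z_t)=\sigma^2V_{t-1}.$$
If $V_{t-1}$ and $\Gamma_{t-1}$ commute, we also obtain $\Gamma_t=D_t^{1/2}U_tV_{t-1}^{-1}\Gamma_{t-1}U_t^TD_t^{1/2}$.

The steps $t=2,\dots,L$ form $m$ *blocks* of five. Block $s$ has parameters $u_s$ and $\eta_s$, and all blocks share a parameter $\rho$. With
$$G=\begin{pmatrix}1+u_s&\rho\\ \rho&1-u_s\end{pmatrix},\qquad D=\begin{pmatrix}1+\eta_s&0\\0&1-\eta_s\end{pmatrix},$$
the five steps are as follows. The last row is a consequence of the others.

| Step | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Angle of $U_t$ | $30^\circ$ | $15^\circ$ | $-45^\circ$ | $30^\circ$ | $45^\circ$ |
| $V_{t-1}$ | $G^{-1}$ | $I$ | $I$ | $G$ | $U_t^TDU_t$ |
| $D_t$ | $I$ | $I$ | $I$ | $I$ | $D$ |
| $\Gamma_t$ | $G$ rotated by $30^\circ$ | $G$ rotated by $45^\circ$ | $G$ | $I$ | $I$ |

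Each block thus starts and ends at a standard normal layer, whatever its parameters.

We call the chain *admissible* if all parameters have absolute value at most $b^5$. In that case the square roots exist and $A_t=bU_t+O(b^3)$. Since $\sin15^\circ>1/4$, the chain is $\beta$-strong. Each variable has at most two parents, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$. Hence $\Sigma\in\mathcal S(\varepsilon)$ whenever $3\max_s|\eta_s|\le\varepsilon$. We place $X_i$ in layer $2m$ and $X_j$ in layer $2m+1$, so that $|\mathcal C(i\to j)|\ge\beta$.

We compare orderings through the cost
$$H(\pi)=\sum_k\varphi(v_k^\pi/\sigma^2).$$
Differences of $T_\pi$ equal differences of $H(\pi)$ multiplied by $\sigma^2(\det\Sigma)^{-1/d}$. This factor is at least one because $\det D_t\le1$.

If the layers are listed forward, layer $t$ has cost $f_t=\sum_{k=1,2}\varphi((D_t)_{kk})$. If they are listed backward, each in the better of its two internal orders, layer $t$ has cost
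$$g_t=\min_{k=1,2}\Big\{\varphi\big((V_t)_{kk}\big)+\varphi\big(\det V_t/(V_t)_{kk}\big)\Big\},\qquad 1\le t<L.$$
We put $g_0=g_L=0$ and treat the end layers separately. All $f_t$ and $g_t$ are $O(b^{10})$.

In block $s$, the matrix $D$ contributes $-\log(1-\eta_s^2)$ to the forward cost. The matrix $U_t^TDU_t$ has unit diagonal and contributes $-\eta_s^2-\log(1-\eta_s^2)$ to the backward cost. The matrices $G$ and $G^{-1}$ together contribute $h(|u_s|)\ge0$ to the backward cost, where
$$h(x)=\Big(2-\frac{\rho^2}{1-x}\Big)\Big(1+\frac1{1-\rho^2-x^2}\Big)-4. \tag{5}$$
The absolute value appears because the variable with the smaller variance is placed first. Reversing block $s$ therefore saves $\eta_s^2-h(|u_s|)$.

### 3.3 Optimal Orderings of a Chain

The next lemma shows that these savings decide the comparison among all $d!$ orderings. Its proof charges a fixed cost to each change of direction, in the manner of a Peierls argument.

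**Lemma 1.** *Consider an admissible chain, and suppose that for some $\mu\ge0$,*
$$\Big|\sum_{s=s_1}^{s_2}\Big(\eta_s^2-h(|u_s|)-\frac\mu m\Big)\Big|\le b^5\qquad\text{for all }1\le s_1\le s_2\le m. \tag{6}$$

*(i) If $\mu=0$, then $\mathcal C^*=\mathcal C(i\to j)$ and $\gamma(\Sigma)\ge\beta^4/20$.*

*(ii) If $\mu\ge30b^4$ and $m$ is sufficiently large in terms of $b$, then $\mathcal C^*=0$ and $\gamma(\Sigma)\ge\beta^4/20$. Every optimal ordering reverses all edges between layers $m$ and $4m+1$.*

*Proof.* We first bound the cost of an arbitrary ordering $\pi$ and then treat the two cases.

*Conditional variances.* Define the distance between two variables as the absolute difference of their layer indices. Let $E=\Sigma-I$. Covariances at distance $\ell\ge1$ are at most $2(2b)^\ell$ in absolute value. Hence, for every variable $x$,
$$\sum_y|E_{xy}|\,2^{\operatorname{dist}(x,y)}=O(b)\le 1/2.$$
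For $x\notin S$, the Neumann series
$$\operatorname{Var}(X_x\mid X_S)=\Sigma_{xx}-\sum_{k\ge0}(-1)^kE_{xS}(E_{SS})^kE_{Sx} \tag{7}$$
is a sum over walks from $x$ to itself through $S$. Walks that reach a distance greater than $\ell$ have total absolute weight at most $2^{-\ell-1}$. Consequently, if $S$ and $S'$ agree within distance $\ell$ of $x$, then
$$|\operatorname{Var}(X_x\mid X_S)-\operatorname{Var}(X_x\mid X_{S'})|\le2^{-\ell}. \tag{8}$$

For variables $x,y$ in adjacent layers, let $w_{xy}$ be the square of the corresponding entry of the rotation. Let $w$ be the sum of $w_{xy}$ over the neighbors $y\in S$. The term $k=0$ of the sum in (7) is $b^2w+O(b^4)$, and the other terms add up to $O(b^3)$. Thus
$$\operatorname{Var}(X_x\mid X_S)-\sigma^2=\begin{cases}b^2(1-w)+O(b^3),&x\text{ in a layer }t\ge1,\\ -b^2w+O(b^3),&x\text{ in layer }0.\end{cases} \tag{9}$$

*Defective layers.* Write $Z_s\prec Z_t$ if both variables of layer $s$ precede both variables of layer $t$. Layer $t$ is *forward* if $Z_{t-1}\prec Z_t\prec Z_{t+1}$, where conditions on nonexistent layers are dropped. It is *backward* if $0<t<L$ and $Z_{t+1}\prec Z_t\prec Z_{t-1}$. Otherwise it is *defective*. A forward layer cannot be adjacent to a backward layer.

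The two weights on each side of a variable sum to one. The smaller of them is $1/2$, $1/4$ or $\sin^215^\circ>1/16$, and this value differs between the two sides. For a variable in a layer $t\ge1$, it follows that $|1-w|>1/16$ unless its preceding neighbors are exactly the two on one side. In layer $0$, we have $w>1/16$ unless no neighbor precedes.

The two variables of a layer cannot have opposite sides as their sets of preceding neighbors, because this would create a cycle. By (9), every defective layer therefore contains a variable with $|v_x^\pi-\sigma^2|\ge b^2/20$. Since $\varphi(x)\ge(x-1)^2/3$ near one, each defective layer costs at least
$$\delta:=b^4/1200.$$

*Runs of forward or backward layers.* Suppose that layers $t-\ell+1,\dots,t$ are backward. Let $x$ lie in layer $t$ and have predecessor set $S$. Then $S$ contains layer $t+1$ and avoids layers $t-\ell,\dots,t-1$. By the Markov property, adding all layers above $t+1$ to $S$ does not change $v_x^\pi$.

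Let $v^0$ be the variance of $X_x$ given all layers above $t$ and the part of $S$ in layer $t$. By (8), $|v_x^\pi-v^0|\le2^{-\ell}$. Moreover, $v^0/\sigma^2=1+O(b^5)$, so $\varphi'(v^0/\sigma^2)=O(b^5)$. Convexity gives
$$\varphi(v_x^\pi/\sigma^2)\ge\varphi(v^0/\sigma^2)-O(b^5)2^{-\ell}.$$
Summing over a run of consecutive backward layers shows that it costs at least $\sum g_t-O(b^5)$, whatever its length. In the same way, a forward run costs at least $\sum f_t-O(b^5)$.

Applying (6) to a single block gives $\mu/m=O(b^5)$. Hence (6) yields, for every interval $J$ of layers,
$$\sum_{t\in J}(f_t-g_t)=\frac{\mu|J|}{5m}+O(b^5). \tag{10}$$
Suppose that $J$ contains $N$ defective and $F$ forward layers. Its nondefective layers form at most $N+1$ runs. Apply (10) to each forward run, and note that $O(b^5)\le\delta/8$ when $\beta_0$ is small. The cost $H_J(\pi)$ of the layers in $J$ then satisfies
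$$H_J(\pi)\ge\sum_{t\in J}g_t+\frac{\mu F}{5m}+N\delta-(N+1)\frac\delta8. \tag{11}$$

*Case $\mu=0$.* An ordering without defective layers has only forward layers, because layer $0$ is never backward. It is therefore causal and has cost $\sum_tf_t$. By (10) and (11), every other ordering costs at least $\sum_tf_t+\delta/2$. This proves (i), since $\delta/4\ge\beta^4/20$.

*Case $\mu\ge30b^4$.* We have $\Gamma_L=I$ and $\operatorname{Var}(Z_0\mid Z_1)=\sigma^4I$. The best fully reversed ordering thus has cost
$$\sum_tg_t+2\varphi(\sigma^{-2})+2\varphi(\sigma^2)=\sum_tg_t+2b^4/\sigma^2.$$
Let $\pi$ be any ordering whose cost is within $\delta/4$ of the minimum. Applying (11) to the whole chain gives
$$\frac{\mu F}{5m}+\frac78N\delta\le3b^4,$$
so $F\le m/2$ and $N\le5000$. For large $m$, each of the ranges $[1,m]$ and $[4m+1,5m]$ therefore contains $2\ell+1$ consecutive backward layers, where $\ell\ge c_0m$ for an absolute constant $c_0>0$. Let $t_1$ and $t_2$ be the central layers of these two stretches, and put $J=[t_1,t_2]$.

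Define a new ordering $\pi'$ as follows. First list the variables above layer $t_2$ in the order given by $\pi$. Next list layers $t_2,\dots,t_1$, each in its better internal order. Finally list the variables below layer $t_1$ in the order given by $\pi$. Then $H_J(\pi')=\sum_{t\in J}g_t$.

For a variable outside $J$, the predecessor sets under $\pi$ and $\pi'$ agree within distance $\ell$. This is immediate if the variable is more than $\ell$ layers away from $J$. Otherwise it lies in one of the two backward stretches. In that case $\pi$, like $\pi'$, places it before the nearby layers of $J$ if it is above $J$, and after them if it is below $J$.

If $J$ contained a defective layer, (8) and (11) would now give
$$H(\pi)-H(\pi')\ge 3\delta/4-O(m2^{-\ell})>\delta/4$$
for large $m$. This contradicts the choice of $\pi$. Hence all layers in $J$ are backward. In particular, $j$ precedes $i$ and $\mathcal C_\pi=0$, which proves (ii). $\square$

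We can now show that Theorem 1 is sharp up to an absolute constant.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For $\beta\le\beta_0$ and all sufficiently large $d$, the class $\mathcal S_{\rm sep}(C_0\beta^2/\sqrt d)$ contains a model with $|\mathcal C(i\to j)|\ge\beta$ and $\mathcal C^*=0$. Every optimal ordering reverses more than half of its edges.*

*Proof.* Take $\rho=u_s=0$ and $\eta_s=\pm(30b^4/m)^{1/2}$, with arbitrary signs. The chain is admissible for large $d$, and (6) holds with $\mu=30b^4$. Now apply Lemma 1(ii). $\square$

## 4 Lower Bounds on the Sample Size

In this section we randomize the parameters of the chain so that the two cases of Lemma 1 become indistinguishable. All admissible chains have the same graph, so the bounds remain true if that graph is known.

### 4.1 Mixtures of Chains

Consider two priors on $\mathcal S(\varepsilon)$, and let $P_0$ and $P_1$ be the resulting distributions of the sample. Suppose that, with probability $1-o(1)$ as $d\to\infty$, the first prior gives $|\mathcal C^*|\ge\beta$ and the second gives $\mathcal C^*=0$. Every honest set $\hat C$ then satisfies
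$$P_0(\operatorname{diam}\hat C\ge\beta)\ge1-2\alpha-\mathrm{TV}(P_0,P_1)-o(1). \tag{12}$$
If $\mathrm{TV}(P_0,P_1)\le(1-3\alpha)/2$ and $d$ is large, the set therefore cannot be short on a class to which the first prior gives probability $1-o(1)$.

We draw one of the sequences $(u_s)$ and $(\eta_s)$ independently from a distribution $\nu$. The other parameters are fixed at admissible values common to all blocks. Let $P_\nu$ be the resulting distribution of the $n$ observations.

**Lemma 2.** *There are constants $r_0\in(0,b^5]$ and $C_1>0$, depending only on $b$, with the following property. Let $\nu_0,\nu_1$ be supported in $[-\tau,\tau]$ and have the same first $K$ moments. For $2\tau\le r\le r_0$, put*
$$\Delta=4(\tau/r)^{K+1}\exp(C_1nr^2).$$
*Then $\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le m\Delta$. If $\nu_0$ is the point mass at zero, then also $\mathrm{KL}(P_{\nu_1}\|P_{\nu_0})\le m\Delta^2$.*

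*Proof.* Let $p_z$ be the joint density of the six layers of one block when the varying parameter equals $z$. Its covariance matrix extends to a bounded holomorphic function on $|z|\le b^5$, because all square roots are taken near positive multiples of the identity. For complex $z$ in a sufficiently small disc, the Gaussian density formula defines $\Lambda_z=p_z/p_0$, and
$$|\Lambda_z(x)-1|\le C|z|(1+\|x\|^2)\exp(C|z|\|x\|^2).$$
Thus $\Lambda_z$ is holomorphic with values in $L^2(p_0)$ on a neighborhood of a disc $|z|\le r_0$. Its mean is one by analytic continuation. Consequently,
$$\|\Lambda_z\|_2^2=1+\|\Lambda_z-1\|_2^2\le\exp(2C_1|z|^2).$$

By Cauchy's inequality, the $k$th Taylor coefficient of $\Lambda_z^{\otimes n}$ has norm at most $r^{-k}\exp(C_1nr^2)$. Put $\bar p_\nu=\int p_z^{\otimes n}\,d\nu(z)$. The terms of order at most $K$ cancel in the difference of the two mixtures, so
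$$\Big\|\frac{\bar p_{\nu_1}-\bar p_{\nu_0}}{p_0^{\otimes n}}\Big\|_{L^2(p_0^{\otimes n})}\le2\sum_{k>K}(\tau/r)^k\exp(C_1nr^2)\le\Delta. \tag{13}$$

Under $P_\nu$, the data from successive blocks form a Markov chain. The initial layer of each block is standard normal for all parameter values, so each block has marginal density $\bar p_\nu$. Changing the prior in one block at a time gives
$$\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le m\,\mathrm{TV}(\bar p_{\nu_0},\bar p_{\nu_1}),$$
and the chain rule gives $\mathrm{KL}(P_{\nu_1}\|P_{\nu_0})=m\,\mathrm{KL}(\bar p_{\nu_1}\|\bar p_{\nu_0})$. Both claims follow from (13), the second because the KL divergence is at most the $\chi^2$ divergence. $\square$

### 4.2 Homoscedastic Data

The signs in the proof of Theorem 2 were arbitrary. We choose them at random, as in classical lower bounds for signal detection (Ingster and Suslina, 2003).

**Theorem 3.** *Let $\beta\le\beta_0$, let $d$ be sufficiently large, and let $\varepsilon\ge C_0\beta^2/\sqrt d$. Then $n_{\rm hom}\ge c\sqrt d$.*

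*Remark.* All honest sets fail to be short at the same homoscedastic distribution, namely the chain with all parameters equal to zero.

*Proof.* Fix $\rho=u_s=0$ and put $\tau=(30b^4/m)^{1/2}$. Let the $\eta_s$ be zero under $\nu_0$ and uniform on $\{-\tau,\tau\}$ under $\nu_1$. The first prior gives a single member of $\mathcal S(0)$ with $|\mathcal C^*|\ge\beta$. By the proof of Theorem 2, the second gives members of $\mathcal S(\varepsilon)$ with $\mathcal C^*=0$.

For $n\le\sqrt d$ and large $d$, Lemma 2 applies with $K=1$ and $r=r_0/\sqrt n$. It yields
$$\mathrm{KL}(P_{\nu_1}\|P_{\nu_0})\le Cmn^2\tau^4\le Cn^2/d.$$
For $n\le c\sqrt d$, Pinsker's inequality and (12) complete the proof. $\square$

### 4.3 Heteroscedastic Data

When $\rho\ne0$, the savings from reversing the chain involve $\sum_s|u_s|$. Estimating a sum of absolute values is known to be hard (Lepski et al., 1999). We use the following consequence of Lemma 1 of Cai and Low (2011) and Bernstein's theorem on polynomial approximation of $|x|$. For every sufficiently large even $K$, there are probability measures $\tilde\nu_0,\tilde\nu_1$ on $[-1,1]$ that have the same first $K$ moments and satisfy
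$$\int|x|\,d\tilde\nu_1-\int|x|\,d\tilde\nu_0\ge\frac1{2K}. \tag{14}$$

**Theorem 4.** *Let $\beta\le\beta_0$, let $d$ be sufficiently large, and let $C\sqrt{\log d/d}\le\varepsilon\le c$. Then*
$$n_{\rm sep}\ge c\,\frac{d^2\varepsilon^2}{\log d}.$$
*For $n$ below this bound, every estimator $\hat\psi$ also satisfies*
$$\sup_{\Sigma\in\mathcal S_{\rm sep}(\varepsilon)}P_\Sigma\big(|\hat\psi-\mathcal C^*|\ge\beta/2\big)\ge\tfrac12-o(1).$$

*Proof.* For a small absolute constant $c_1$, set
$$K=2\lceil\log_2d\rceil,\qquad\rho^2=c_1\varepsilon,\qquad\tau=\frac{40b^4K}{m\rho^2}.$$
The lower bound on $\varepsilon$ ensures that $\tau\le\rho^2$ and $m\tau^3=O((\log d)^{3/2}/\sqrt d)=o(1)$. Let $\nu_0,\nu_1$ be the measures from (14), rescaled to $[-\tau,\tau]$. We use them as priors for the $u_s$ and write $\mathbb E_0,\mathbb E_1$ for their expectations.

*Choice of the variances.* By (5), the function $h$ has uniformly bounded second and third derivatives near zero, and
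$$h(0)=\frac{\rho^4}{1-\rho^2},\qquad h'(0)=-\rho^2\Big(1+\frac1{1-\rho^2}\Big)\le-2\rho^2.$$
In particular, $|h(x)-h(0)|=O(\rho^2\tau)$ on $[0,\tau]$. Under both priors we set
$$\eta_s=\eta:=\{\mathbb E_0h(|u|)\}^{1/2}=O(\rho^2).$$
For small $c_1$ we have $3\eta\le\varepsilon$, and for $\varepsilon\le c$ the chains are admissible. They therefore belong to $\mathcal S(\varepsilon)$.

*The projected effects.* Under $\nu_0$, the savings $\eta^2-h(|u_s|)$ have mean zero. Under $\nu_1$, they have mean $\mu/m$, where
$$\mu=m\{\mathbb E_0h(|u|)-\mathbb E_1h(|u|)\}.$$
Expand $h$ to second order. The priors have equal second moments, so (14) gives, for large $d$,
$$\mu\ge m\rho^2\tau/K-O(m\tau^3)=40b^4-o(1)\ge30b^4.$$
Under either prior, the savings are independent, and the sum of their variances is $O(m\rho^4\tau^2)=O(K^2/m)=o(1)$. By Kolmogorov's maximal inequality, (6) holds with probability $1-o(1)$, with the value $0$ under $\nu_0$ and the value $\mu$ under $\nu_1$. On these events, Lemma 1 shows that $\Sigma\in\mathcal S_{\rm sep}(\varepsilon)$, with $|\mathcal C^*|\ge\beta$ under $\nu_0$ and $\mathcal C^*=0$ under $\nu_1$.

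*Distance between the mixtures.* Let $n\le K/(64C_1\tau^2)$. This bound is of order $d^2\varepsilon^2/\log d$. Lemma 2 with $r=2\tau$ gives
$$\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le m\,2^{1-K}\exp(K/16)=o(1).$$
The first claim now follows from (12). For the second, an estimate with error below $\beta/2$ satisfies $|\hat\psi|>\beta/2$ in the first case and $|\hat\psi|<\beta/2$ in the second. The probabilities of these events under $P_{\nu_0}$ and $P_{\nu_1}$, respectively, sum to at most $1+o(1)$. $\square$

## 5 Matching Confidence Sets

This section gives two constructions. The first attains the bound of Theorem 3, and the second attains that of Theorem 4 up to logarithmic factors.

### 5.1 Testing the Error Variances

Assume $\varepsilon\le\beta^2/3$ and split the sample into halves. On the first half we run the top-down algorithm of Chen et al. (2019); see also Gao et al. (2022). Given the set $S$ of variables already placed, it chooses $k\notin S$ and $S_k\subseteq S$ with $|S_k|\le q$ to minimize the empirical value of $\operatorname{Var}(X_k\mid X_{S_k})$. It then places $k$ next.

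If $j$ is placed before $i$, let $\hat I=\{0\}$. Otherwise, regress $X_j$ on $X_i$ and $X_{S_i}$ in the second half, and let $\hat I$ be the $t$-interval of level $1-\alpha/3$ for the coefficient of $X_i$.

**Theorem 5.** *Let $\varepsilon\le\beta^2/3$.*

*(i) If $n\ge C\log d$, then at every $\Sigma\in\mathcal S(\varepsilon)$, with probability at least $1-\alpha$, the interval $\hat I$ contains the true effect and has length at most $C/\sqrt n$. In particular, $n_{\rm sep}\le C\log d$ if $\varepsilon\le\beta^2/(3\sqrt d)$.*

*(ii) We have $n_{\rm hom}\le C\sqrt d$.*

*Proof.* (i) By entrywise concentration of the sample covariance matrix and the eigenvalue bounds, all conditional variances given at most $q$ variables are estimated within $\beta^2/(10M)$ with probability at least $1-\alpha/3$. We work on this event.

Suppose inductively that $S$ contains the parents of all its members. If $S_k$ contains the parents of $k$, the population criterion equals $\omega_k\le(1+\beta^2/2)\min_l\omega_l$, and such a choice is always available. If $k$ has a parent outside $S$, the criterion is at least $(1+\beta^2)\min_l\omega_l$ by (1). If the parents of $k$ lie in $S$ but $S_k$ misses one, it is at least $\omega_k+\beta^2/M$ by the eigenvalue bound.

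Since $\min_l\omega_l\ge1/M$, the algorithm returns a causal ordering in which each $S_k$ contains the parents of $k$. The interval $\hat I$ is then either the correct singleton $\{0\}$ or an exact $t$-interval for the true effect. It involves at most $q+1$ regressors, so its length is at most $C/\sqrt n$ with probability at least $1-\alpha/3$. The last claim follows from Theorem 1.

(ii) In the notation of Theorem 1, let $W=\sum_k(a_k-\bar a)^2$ and $w_0=\lambda^2/16$. Causal orderings have $T_\pi\le W$, because $\varphi(\exp x)\le x^2$ for $|x|\le1$. By (4), all other orderings have $T_\pi\ge\lambda^2/8$. Thus $W\le w_0$ implies $\mathcal C^*=\mathcal C(i\to j)$.

Condition on a first half for which the algorithm succeeds, and let the second half have size $n'$. The residual sums of squares of the regressions of $X_k$ on $X_{S_k}$ are independent and distributed as $\omega_k\chi^2_{n'-|S_k|}$, as one sees by conditioning successively along the causal ordering. Taking logarithms and subtracting known constants gives independent variables $Y_k$ with means $a_k$. Their variances are known and are $O(1/n)$, and their fourth central moments are $O(1/n^2)$. The statistic
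$$\hat W=\sum_k(Y_k-\bar Y)^2-(1-1/d)\sum_k\operatorname{Var}(Y_k)$$
therefore has mean $W$ and variance at most $C(W/n+d/n^2)$.

Report $\hat I$ if $\hat W\le w_0/2$, and report $\mathbb R$ otherwise. Let $n\ge C\sqrt d$. By Chebyshev's inequality, $\hat I$ is reported with probability at most $\alpha/3$ when $W>w_0$, and with probability at least $1-\alpha/3$ when $W=0$. Together with the bounds in the proof of (i), this shows that the set is honest on $\mathcal S(\varepsilon)$ and short on $\mathcal S(0)$. $\square$

### 5.2 Comparing All Orderings

The preceding set is uninformative when heteroscedasticity is detected. To avoid this, we discard an ordering only if another one fits demonstrably better. This principle of relative fit is also used by Hansen et al. (2011) and Park et al. (2023).

Let $n\ge d$. For $a\in\mathbb R^d$ with mean $\bar a$, write $T(a)=\sum_k\varphi(\exp(a_k-\bar a))$. Then $T_\pi=T(a^\pi)$, where $a^\pi$ lists the log conditional variances in the order $\pi$. Let $\hat a^\pi$ list the logarithms of their unbiased regression estimates.

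By Bartlett's decomposition, $\hat a^\pi-a^\pi$ has independent entries, the $k$th being distributed as $\log\{\chi^2_{n-k+1}/(n-k+1)\}$. This distribution depends on neither $\Sigma$ nor $\pi$. Choose $R$ such that $\|\hat a^\pi-a^\pi\|_2>R$ with probability $\alpha/(3\,d!)$, and retain the orderings
$$\hat\Pi=\Big\{\pi:\ \min_{\|z\|_2\le R}T(\hat a^\pi+z)\le\min_{\pi'}\max_{\|z\|_2\le R}T(\hat a^{\pi'}+z)\Big\}.$$
Let $\hat I_\pi$ be the $t$-interval of level $1-\alpha/3$ for the regression coefficient $\mathcal C_\pi$, or $\{0\}$ if $j$ precedes $i$. Define
$$\hat C=\bigcup_{\pi\in\hat\Pi}\hat I_\pi.$$

**Theorem 6.** *(i) For $n\ge d$, the set $\hat C$ is nonempty and is honest on the class of all positive definite matrices.*

*(ii) Let $\Sigma$ have eigenvalues in $[1/M,M]$, and let $0<\gamma\le\min\{\gamma(\Sigma),1\}$. If*
$$n\ge C\,d\log d\,\Big(\frac1\gamma+\frac{T_*}{\gamma^2}\Big),$$
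*then $\operatorname{diam}\hat C\le C\sqrt{d/n}$ with probability at least $1-\alpha$. Here $C$ depends only on $\alpha$ and $M$.*

*(iii) For $d^{-1/2}\le\varepsilon\le\beta^2/3$, we have $n_{\rm sep}\le Cd^2\varepsilon^2\log d$.*

*Proof.* (i) The minimizer of $T(\hat a^\pi)$ is always retained. With probability at least $1-\alpha/3$, we have $\|\hat a^\pi-a^\pi\|_2\le R$ for all $\pi$. On this event, every optimal ordering is retained. For a fixed optimal $\pi$, the interval $\hat I_\pi$ misses $\mathcal C_\pi$ with probability at most $\alpha/3$, which proves honesty.

(ii) We first bound $R$. Chernoff's bound gives $P\{\varphi(\chi^2_\nu/\nu)\ge t\}\le2\exp(-\nu t/2)$, and hence $\mathbb E\exp\{\nu\varphi(\chi_\nu^2/\nu)/4\}\le3$. For $n\ge2d$, it follows that
$$P\Big\{\sum_k\varphi\big(\exp(\hat a_k^\pi-a_k^\pi)\big)\ge t\Big\}\le3^d\exp(-nt/8).$$
Take $t=8\log(3^{d+1}d!/\alpha)/n$, which is less than $1/3$ under our assumption. Since $\varphi(\exp x)\ge\min(x^2,1)/3$, we obtain $R^2\le3t\le Cd\log d/n$.

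Next, $\sqrt{T(a)}$ is the Euclidean norm of the vector with entries $\sqrt{\varphi(\exp(a_k-\bar a))}$. The function $x\mapsto\sqrt{\varphi(\exp x)}$ is Lipschitz on bounded intervals. Hence $\sqrt T$ is Lipschitz in the Euclidean norm on $\{a:\|a\|_\infty\le\log M+2\}$, with a constant that depends only on $M$. On the event from (i), every retained ordering thus satisfies $\sqrt{T_\pi}\le\sqrt{T_*}+CR$, and so
$$T_\pi-T_*\le C\big(R\sqrt{T_*}+R^2\big)<\gamma.$$
All retained orderings therefore have $\mathcal C_\pi=\mathcal C^*$.

With probability at least $1-\alpha/3$, the sample covariance matrix is within $C\sqrt{d/n}$ of $\Sigma$ in operator norm. On that event, all estimated regression coefficients are within $C\sqrt{d/n}$ of their population values, and all intervals $\hat I_\pi$ have length at most $C/\sqrt n$. This gives the bound on the diameter.

(iii) By (3), $T_*\le d\varepsilon^2/7$ on $\mathcal S(\varepsilon)$. Apply (ii) with $\gamma=\beta^4/20$. $\square$

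## 6 Conclusion

With two variables, ordering the variances and projecting onto the homoscedastic model define the same causal parameter, apart from ties. In large systems the two ideas separate. For the sparse models with strong edges considered here, ordering conditional variances tolerates a constant amount of heteroscedasticity and needs $O(\log d)$ observations. The projection tolerates only an amount of order $d^{-1/2}$. Under a small fixed amount, honest and short confidence sets for the projected effect need order $\sqrt d$ observations at homoscedastic distributions, and about $d^2$ at separated ones. An extension of `LRT1` that targets the projection must pay these costs, however its tests are calibrated.

Our bounds on $n_{\rm sep}$ differ by a factor of order $\log^2d$. We have also not determined $n_{\rm sep}$ for $\varepsilon$ between the orders $d^{-1/2}$ and $\sqrt{\log d/d}$. The lower bounds require small $\beta$ and large $d$, and their constants are not optimized. Finally, the set in Section 5.2 examines all orderings, so it establishes the statistical rate but is practical only for small systems.
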